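# The Failure of Hartigan's *k*-Means Algorithm on Rare Classes, and the Dimension Needed to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartigan's *k*-means algorithm was recently shown to recover a two-component Gaussian mixture in a high-dimensional, high-noise regime where Lloyd's algorithm cannot move. We determine how far this guarantee extends when one class holds a small fraction $R$ of the $n$ samples. With standard Gaussian centers and noise variance $\sigma^2$, Hartigan's algorithm started from a random partition needs dimension of order $\sigma^4/(nR^4)$, and this order suffices. The semidefinite relaxation needs only $\sigma^4/(nR^2)$. Between these dimensions, whose ratio can reach $n^2$, the true partition is the unique minimizer of the loss, yet exponentially many restarts all misclassify a constant fraction of the data. We also show that the dimension needed to exclude incorrect fixed points for every class size is of order exactly $n^3\sigma^4$.

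## 1. Introduction

The two classical heuristics for *k*-means are those of Lloyd (1982) and Hartigan (1975). Lederman et al. (2026) proved that they behave very differently on a noisy, high-dimensional mixture of two Gaussians: almost every partition is a fixed point of Lloyd's algorithm, while only the correct partition is a fixed point of Hartigan's. In their experiments, Hartigan's algorithm also kept pace with a semidefinite programming (SDP) relaxation. They asked whether their bounds can be tightened, and whether the algorithm has recovery guarantees like those of the SDP.

In this paper, we show that in their model it does not. When one class is rare, Hartigan's algorithm has *a catastrophic failure of its own*. We find the dimension at which this failure ends, up to a constant factor.

### 1.1 Main Results

Let $\tau^2$ and $\sigma^2$ be the coordinate variances of the centers and the noise, and let the smaller class have $m=Rn$ samples. Define

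$$
d_{\rm SDP}=\frac{\sigma^4}{\tau^4}\frac1{nR^2},\qquad
d_{\rm Hart}=\frac{\sigma^4}{\tau^4}\frac1{nR^4},\qquad
d_{\rm all}=\frac{\sigma^4}{\tau^4}\Big(\frac1{nR^4}+\frac nR\Big).
$$

The next theorem summarizes Corollary 3.6, Theorem 3.10 and Corollary 3.13.

**Theorem 1.1 (Informal: Hartigan's algorithm with a rare class).** *Suppose that $\sigma^2\ge n\tau^2$, $d\ge n\log n$ and $R\le1/\log^2n$. Run Hartigan's algorithm on shuffled data from a random balanced partition. There are absolute constants $c,C>0$ such that, as $n\to\infty$:*

1. *If $d\le c\,d_{\rm Hart}$, the output misclassifies at least $cn$ samples with probability at least $1-e^{-cn}$.*
2. *If $d\ge C\,d_{\rm Hart}$, the output is correct with probability tending to one.*
3. *If $d\ge C\,d_{\rm all}$, there is no incorrect fixed point, with probability tending to one. This part holds for every $R\le 1/2$.*

In this setting the SDP is known to be exact once $d\ge Cd_{\rm SDP}$ (see Proposition A.4). Hartigan's algorithm therefore needs order $R^{-2}$ times as many dimensions. It also fails from random centers and from *k*-means++, and no subsequent descent that moves a small constant fraction of the samples at a time can repair its output.

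Corollary 3.12 of Lederman et al. excludes incorrect fixed points when $d\gtrsim n^3\sigma^4/(\tau^4R^4)$. Part 3 improves this by a factor of order at least $n^2$. For $m\le n^{1/3}$ the improvement is $n^4$, and Part 1 shows that no more is possible. Their informal Theorem 1.1 suppresses $R$ and quotes the rate $n\sigma^4$ for $\tau=1$. That rate is valid when $R$ is bounded below, but it is insufficient whenever $m=o(\sqrt n)$.

### 1.2 An Example

Take $\tau=1$, $\sigma^2=2n$, $m\approx n^{1/4}$ and $d\approx n^{7/2}$. Then $d_{\rm SDP}\asymp n^{5/2}$ and $d_{\rm Hart}\asymp n^4$. Since $d\gg\sigma^4\log n$, with high probability every within-class distance is smaller than every between-class distance. Thresholding distances recovers the classes, as do the SDP and exact minimization of the loss. Nevertheless, $e^{cn}$ runs of Hartigan's algorithm from random partitions all return two clusters of linear size.

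### 1.3 Prior Art

Telgarsky and Vattani (2010) and Slonim et al. (2013) showed that Hartigan's fixed points are among Lloyd's. Recovery guarantees for Lloyd-type iterations typically use an informative initialization (Lu and Zhou, 2016; Ndaoud, 2022). Recent work develops variants of Hartigan's method (Clément and Steinerberger, 2026; Raff and Slawinski, 2026) and two-point moves (Lyu et al., 2026). The rate $d_{\rm SDP}$ for the relaxation of Peng and Wei (2007) is due to Royer (2017) and Giraud and Verzelen (2019).

The tendency of *k*-means to produce clusters of similar sizes is known as the uniform effect (Xiong et al., 2009). Bad population-level local optima are known for three or more components (Jin et al., 2016; Qian et al., 2020). Barriers between typical states and a planted solution are a standard obstruction to local algorithms (Jerrum, 1992; Gamarnik et al., 2021), and we borrow that idea. To our knowledge, the lower bound for Hartigan's actual trajectory and the matching threshold are new.

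## 2. Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbf 1_U$ for the indicator vector of $U\subseteq[n]$, and $\bar x_U$ for an average over $U$. Constants $c,C>0$ may change between lines. They are absolute, except that they may depend on the balance parameter $\beta$ where it appears. Throughout, $n$ is sufficiently large, and "w.h.p." means with probability $1-o(1)$.

### 2.1 The Observational Model

**Model 2.1** (Lederman et al., 2026). Let $S\subset[n]$ have size $m=Rn$, with $1\le m\le n/2$, and put $z=\mathbf 1_S$. The samples are $x_i=\mu_{z_i}+\sigma\xi_i$, where $\mu_0,\mu_1\sim\mathcal N(0,\tau^2I_d)$ and $\xi_i\sim\mathcal N(0,I_d)$ are independent of each other and of $S$.

We call $S$ the *rare class*. The data are *shuffled* if $S$ is a uniformly random set of size $m$. We always assume
$$\sigma^2\ge n\tau^2,\qquad d\ge n\log n.$$
The first condition is the high-noise regime of Lederman et al. It gives $d_{\rm SDP}\ge n/R^2$, so the second is automatic for $d\ge d_{\rm SDP}$ in Theorem 1.1.

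Translating and rescaling does not affect the algorithm, so we write
$$x_i=z_i\Delta+\xi_i,\qquad \Delta=(\mu_1-\mu_0)/\sigma,\qquad\theta=\|\Delta\|^2.$$
By Fact A.1, except with probability $2e^{-d/16}$,
$$\tau^2d/\sigma^2\le\theta\le4\tau^2d/\sigma^2.\tag{1}$$
All proofs condition on centers satisfying (1). Set
$$\omega=\sqrt{d/n},\qquad N=n\omega=\sqrt{nd},\qquad\Lambda=\theta R^2/\omega.$$
Then $\omega\to\infty$, $N=o(d)$, $\sqrt\theta\le2\omega$, and
$$\sqrt{d/d_{\rm Hart}}\le\Lambda\le4\sqrt{d/d_{\rm Hart}},\qquad \frac{\theta m}N\ge\sqrt{d/d_{\rm SDP}},\qquad\frac{\theta\sqrt R}N\ge\sqrt{d/d_{\rm all}}.\tag{2}$$

Let $X$ and $\Xi$ have rows $x_i$ and $\xi_i$. Put $W=\Xi\Xi^\top-dI$ and $\eta=\Xi\Delta/\sqrt\theta\sim\mathcal N(0,I_n)$. The centered Gram matrix is
$$M=XX^\top-dI=\theta zz^\top+E,\qquad E=W+\sqrt\theta\,(z\eta^\top+\eta z^\top).$$

### 2.2 The *k*-Means Problem and Hartigan's Algorithm

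For a partition into nonempty clusters $A,B$ of sizes $a,b$, let
$$h=\mathbf 1_A/a-\mathbf 1_B/b,\qquad\|h\|^2=n/(ab),\qquad u=h/\|h\|.$$
The *k*-means loss equals a constant minus the *score*
$$F=u^\top Mu=\theta\langle u,z\rangle^2+u^\top Eu.$$
The partition is *correct* if it equals $\{S,S^c\}$. We write $h^\star,u^\star$ for the vectors given by $A=S$.

For $i\in A$ and $a\ge2$, define $\lambda=n/((a-1)b)$ and the *gain*
$$g_i=(1+\lambda)\|x_i-\bar x_A\|^2-\|x_i-\bar x_B\|^2.\tag{3}$$
Moving $i$ to $B$ raises $F$ by $\frac b{b+1}g_i$, which is the difference of the two Hartigan weighted distances. Gains in $B$ are defined symmetrically.

Hartigan's algorithm repeatedly visits $1,\dots,n$ and moves each sample whose gain is positive. It never moves a singleton. It stops at a *fixed point*, where no such move exists.

### 2.3 Initial Partitions

A partition is *$\beta$-balanced* if both clusters have at least $\beta n$ samples. A *random balanced partition* is uniform among those with sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

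The partition *seeded* by $j\ne j'$ assigns each sample to the nearer of $x_j$ and $x_{j'}$. *Random centers* chooses the pair uniformly. The *k*-means++ rule (Arthur and Vassilvitskii, 2007) chooses $j$ uniformly, and then $j'$ with probability proportional to $\|x_j-x_{j'}\|^2$.

## 3. Analytical Apparatus

Suppose that the rare class has gathered in one of two large clusters. This gives a majority sample an incentive of order $\theta R^2$ to leave that cluster, while the noise in its gain has order $\omega$. The ratio of these quantities is $\Lambda$, and we prove that it decides the outcome.

In both directions, we follow the dynamics for only part of the first sweep. Monotonicity of the score controls the rest of the run.

### 3.1 The Gain of a Single Sample

The next three lemmas are proved in Appendix B.

**Lemma 3.1 (Noise bounds).** *There is an event $\mathcal E$ of probability at least $1-3e^{-n/2}$ on which*
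$$\|\eta\|\le2\sqrt n,\quad\|W\|\le5N,\quad\|E-W\|\le8\sqrt R\,N,\quad\|E\|\le11N.$$
*If $R\le1/\log n$, then also $\|Eh^\star\|_\infty\le CN/m$ w.h.p.*

For $U\subseteq A$ of size $r\ge1$ and a symmetric matrix $G$, define
$$f=\mathbf 1_U/r-\mathbf 1_A/a,\qquad\phi=\lambda f-h,\qquad\rho^2=1-1/r,$$
$$Q_U(G)=\lambda f^\top Gf-2f^\top Gh-h^\top Gh.$$
Since $f\perp h$, we have $\|\phi\|\ge\|h\|$.

**Lemma 3.2 (Expansion of the gain).** *For any data, any $i\in U\subseteq A$, and $w=x_i-\bar x_U$,*
$$g_i=Q_U(M)+2\langle w,X^\top\phi\rangle+\lambda(\|w\|^2-\rho^2d).\tag{4}$$
*The coefficients $Q_U(M)$ and $X^\top\phi$ depend on the data only through $\bar x_U,\bar x_A,\bar x_B$. In particular, $g_i=Q_{\{i\}}(M)$.*

This extends the cancellation of the noise bias observed by Lederman et al. We will take $U$ to be a set of samples not yet revealed, so that $w$ is conditionally Gaussian.

**Lemma 3.3 (Spread of the gain).** *Fix $L\ge1$. Let $\zeta$ be standard Gaussian in dimension $d$ or $d-1$, and let $Y=\gamma+\langle\zeta,v\rangle+\kappa(\|\zeta\|^2-d)$, where*
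$$|\gamma|\le L\omega,\qquad\omega/L\le\|v\|\le L\omega,\qquad0\le\kappa\le L/n.\tag{5}$$
*Then $\mathbb P(Y\in I)\ge c_L|I|/\omega$ for every interval $I\subseteq[-2\omega,2\omega]$, with $c_L>0$ depending only on $L$.*

We never condition on $\mathcal E$, because it involves unrevealed samples. We use it only to verify conditions such as (5), which are determined by the revealed data.

### 3.2 Failure Below the Threshold

First, the algorithm acquires a score of order $N$ by fitting the noise, before it has time to shrink either cluster.

**Theorem 3.4 (Early overfitting).** *For each $\beta\in(0,1/2)$ there are $\delta,c>0$ with the following property. Suppose $R\le c$ and $\Lambda\le1$. Start from a fixed partition, or from the partition seeded by a fixed pair. The probability that the start is $\beta$-balanced and that $F<\delta N$ after $\lfloor\beta n/2\rfloor$ visits is at most $e^{-cn}$.*

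Second, partitions with a moderately small cluster are too few to fit the noise equally well.

**Lemma 3.5 (A barrier in cluster size).** *Fix $\alpha\in(0,1/2)$. With probability at least $1-4e^{-\alpha n}$, every partition whose smaller cluster has size in $[\alpha n/2,\alpha n]$ satisfies*
$$F/N\le2\Lambda/\alpha+8\sqrt R+6\sqrt{\alpha\log(e/\alpha)}.$$

The correct partition lies beyond this barrier.

**Corollary 3.6 (Main result: failure).** *For each $\beta\in(0,1/2)$ there are $\alpha,c>0$ such that the following holds if $R\le c$ and $d\le c\,d_{\rm Hart}$. Choose at most $e^{cn}$ partitions independently of the noise, and add all seeded partitions to the list. With probability at least $1-e^{-cn}$, every run from a $\beta$-balanced member of the list keeps more than $\alpha n$ samples in each cluster at all times. Its output misclassifies at least $\alpha n/2$ samples.*

*The conclusion persists if the run is followed by any sequence of steps that do not increase the loss and move at most $\alpha n/2$ samples each.*

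**Corollary 3.7 (Seeded initializations).** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds if $R\le c_\varepsilon$ and $d\le c_\varepsilon d_{\rm Hart}$. Hartigan's algorithm, initialized by random centers or by k-means++, misclassifies at least $c_\varepsilon n$ samples with probability at least $1-\varepsilon$.*

These four statements are proved in Appendix C.

### 3.3 Absence of Incorrect Fixed Points

Name the clusters so that $p=\bar z_A\ge R\ge q=\bar z_B$. The misassigned sets are $I_0=A\setminus S$ and $I_1=B\cap S$. We average the fixed-point condition over each set. For nonempty $I$, write
$$\mathcal A(I)=|\mathbf 1_I^\top Eh|/|I|,\qquad\text{so that}\quad\mathcal A(I)\le11N\|h\|/\sqrt{|I|}\ \text{ on }\mathcal E.\tag{6}$$

**Lemma 3.8.** *On $\mathcal E$, every fixed point satisfies*
$$\theta(p^2-q^2)\le2\mathcal A(I_0)+44N\|h\|^2\qquad\text{if }I_0\ne\emptyset,\tag{7}$$
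$$\theta\big(\tfrac14\|h\|^2+\tfrac12(p-q)\big)\le2\mathcal A(I_1)+44N\|h\|^2\qquad\text{if }I_1\ne\emptyset.\tag{8}$$

These inequalities are too weak when $B$ is a small set of majority samples. In that case, the noise itself supplies an improving move.

**Lemma 3.9.** *There is an absolute $\alpha_0>0$ such that, w.h.p., no fixed point has a cluster of size at most $\alpha_0n$ that is disjoint from $S$.*

**Theorem 3.10 (Main result: fixed points).** *There is an absolute $C$ such that, for any $1\le m\le n/2$ and $d\ge Cd_{\rm all}$, w.h.p. every fixed point is correct.*

The proofs are in Appendix D. For $m\le n^{1/3}$ we have $d_{\rm all}\le2d_{\rm Hart}$, so Corollary 3.6 shows that the theorem is tight. For every $m$ we have $d_{\rm all}\le2n^3\sigma^4/\tau^4$, while $d_{\rm Hart}=n^3\sigma^4/\tau^4$ at $m=1$. The best guarantee valid for all class sizes is therefore of order $n^3\sigma^4/\tau^4$.

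### 3.4 Success Above the Threshold

For larger rare classes, the first sweep amplifies their initial imbalance between the clusters from order $\sqrt m$ to order $m$. This lifts the score above that of every incorrect fixed point.

**Lemma 3.11 (Amplification).** *Suppose $n^{1/3}\le m\le n/\log^2n$ and $\Lambda\ge2$. On shuffled data, from a random balanced partition, w.h.p. the score reaches $(c\Lambda-9)N$ within $n/4$ visits.*

**Lemma 3.12.** *There is an absolute $C_1$ such that, if $R\le1/\log n$, then w.h.p. every fixed point with $F\ge C_1N$ is correct.*

**Corollary 3.13 (Main result: success).** *There is an absolute $C$ such that, if $R\le1/\log^2n$ and $d\ge Cd_{\rm Hart}$, then Hartigan's algorithm on shuffled data, from a random balanced partition, w.h.p. returns the correct partition.*

The proofs are in Appendix E.

## 4. Discussion and Conclusions

Hartigan's weights remove the self-influence that freezes Lloyd's algorithm, which also leaves the algorithm free to fit the noise. When a class is rare, it does so by splitting the majority, and it cannot later give back the score it has gained. The failure belongs to the search: for $d\ge Cd_{\rm SDP}$, the loss itself identifies the classes.

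We have not optimized constants, and we report no experiments. The lower bound does not cover very unbalanced starts. In particular, repeated seeding may eventually place one seed in each class and start beyond the barrier. We also leave open whether the term $n/R$ in Theorem 3.10 is necessary for $m\gg n^{1/3}$. By Corollary 3.13, that term plays no role for random starts when $R\le1/\log^2n$.

## References

- Arthur, D. and Vassilvitskii, S. k-means++: the advantages of careful seeding. *SODA*, 2007.
- Clément, F. and Steinerberger, S. An effective variant of the Hartigan k-means algorithm. arXiv:2604.21798, 2026.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- Gamarnik, D., Jagannath, A. and Sen, S. The overlap gap property in principal submatrix recovery. *Probab. Theory Related Fields*, 2021.
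- Giraud, C. and Verzelen, N. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547, 2019.
- Hartigan, J. *Clustering Algorithms*. Wiley, 1975.
- Jerrum, M. Large cliques elude the Metropolis process. *Random Structures Algorithms*, 1992.
- Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. and Jordan, M. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Lederman, R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.
- Lloyd, S. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 1982.
- Lu, Y. and Zhou, H. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
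- Lyu, W., Xiao, X. and Jia, Y. Two-point local optimality in k-means via boundary-point screening. arXiv:2610.06182, 2026.
- Ndaoud, M. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
- Peng, J. and Wei, Y. Approximating k-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.
- Qian, W., Zhang, Y. and Chen, Y. Structures of spurious local minima in k-means. arXiv:2002.06694, 2020.
- Raff, E. and Slawinski, M. A batched Hartigan's k-means clustering. arXiv:2611.01207, 2026.
- Royer, M. Adaptive clustering through semidefinite programming. arXiv:1705.06615, 2017.
- Slonim, N., Aharoni, E. and Crammer, K. Hartigan's k-means versus Lloyd's k-means: is it time for a change? *IJCAI*, 2013.
- Telgarsky, M. and Vattani, A. Hartigan's method: k-means clustering without Voronoi. *AISTATS*, 2010.
- Xiong, H., Wu, J. and Chen, J. K-means clustering versus validation measures: a data-distribution perspective. *IEEE Trans. Syst. Man Cybern. B*, 2009.

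# Appendix

Appendix A records known results, and Appendix B proves the lemmas of Section 3.1. Appendices C, D and E treat failure, fixed points and success, respectively.

## A. Standard Results

**Fact A.1** (Laurent and Massart, 2000). For $Y\sim\chi^2_s$ and $x>0$, each of the events $Y\ge s+2\sqrt{sx}+2x$ and $Y\le s-2\sqrt{sx}$ has probability at most $e^{-x}$.

**Fact A.2** (Davidson and Szarek, 2001). For $n\le d$, all singular values of $\Xi$ lie within $\sqrt n+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.

**Fact A.3.** Given the average of $r$ independent standard Gaussian vectors, the deviation of any one of them from that average is $\mathcal N(0,(1-1/r)I)$.

We also use the Azuma–Hoeffding inequality, Kolmogorov's maximal inequality for martingales, and the central limit theorem for hypergeometric variables with diverging variance.

The following guarantee is essentially that of Royer (2017) and Giraud and Verzelen (2019). We include a proof, along Royer's lines, for our setting.

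**Proposition A.4.** *If $R\le1/\log n$ and $d\ge Cd_{\rm SDP}$, then w.h.p. $Z^\star=\mathbf 1\mathbf 1^\top/n+u^\star u^{\star\top}$ uniquely maximizes $\langle XX^\top,Z\rangle$ over positive semidefinite, entrywise nonnegative $Z$ with $Z\mathbf 1=\mathbf 1$ and $\operatorname{tr}Z=2$. In particular, the correct partition uniquely minimizes the loss.*

*Proof.* Write $h=h^\star$, $u=u^\star$, $P=I-uu^\top$, $H=Z-Z^\star$ and $t=\sum_{i\in S,j\notin S}Z_{ij}$. The row sums give
$$\langle zz^\top,H\rangle=-t,\qquad\|Hh\|_1=2t\|h\|^2,\qquad u^\top Hu=-t\|h\|^2.$$
The matrix $PHP=P(Z-\mathbf 1\mathbf 1^\top/n)P$ is positive semidefinite with trace $t\|h\|^2$. Moreover,
$$H=PHP+uu^\top H+Huu^\top-(u^\top Hu)uu^\top.$$
Thus $t=0$ forces $H=0$. By Lemma 3.1,
$$\langle XX^\top,H\rangle=\langle M,H\rangle\le t\big(-\theta+2\|E\|\|h\|^2+4\|Eh\|_\infty\big)\le t(-\theta+CN/m).$$
By (2), this is negative when $t>0$. ∎

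## B. Proofs for Section 3.1

**Proof of Lemma 3.1.** Let $\mathcal E$ be the event that $\|\eta\|\le2\sqrt n$ and all singular values of $\Xi$ lie within $2\sqrt n$ of $\sqrt d$. Facts A.1 and A.2 give its probability. On $\mathcal E$,
$$\|W\|\le4N+4n\le5N,\qquad\|E-W\|\le2\sqrt{\theta m}\,\|\eta\|\le8\sqrt R\,N\le6N.$$

For a fixed unit vector $v$, we have $v^\top Wv\sim\chi_d^2-d$. Polarization, Fact A.1 with $x=3\log n$, and a union bound give $\|Wh^\star\|_\infty\le C\sqrt{d\log n/m}$ w.h.p. Since $\|h^\star\|_1=2$ and $\langle z,h^\star\rangle=1$, also
$$\|(E-W)h^\star\|_\infty\le3\sqrt\theta\,\|\eta\|_\infty\le C\omega\sqrt{\log n}\quad\text{w.h.p.}$$
Both bounds are at most $CN/m$ when $m\log n\le n$. ∎

**Proof of Lemma 3.2.** Substitute $x_i-\bar x_A=X^\top f+w$ and $x_i-\bar x_B=X^\top(f+h)+w$ into (3). This gives
$$g_i=Q_U(XX^\top)+2\langle w,X^\top\phi\rangle+\lambda\|w\|^2.$$
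Since $\|f\|^2=1/r-1/a$ and $\|h\|^2=\lambda(1-1/a)$, we have $Q_U(I)=-\lambda\rho^2$. Equation (4) follows. Its coefficients are functions of $X^\top f=\bar x_U-\bar x_A$ and $X^\top h=\bar x_A-\bar x_B$. ∎

**Proof of Lemma 3.3.** Split $\zeta$ into its coordinate $s$ along $v$ and an independent remainder $\zeta'$. By Chebyshev's inequality,
$$\mathbb P\big(\,|\|\zeta'\|^2-d|\le3\sqrt d\,\big)\ge1/2.\tag{9}$$
Given such a $\zeta'$, we have $Y=\gamma'+\|v\|s+\kappa s^2$ with $|\gamma'|\le(L+1)\omega$. On $|s|\le2L(L+3)$, this function has derivative in $[\omega/(2L),2L\omega]$, so its range contains $[-2\omega,2\omega]$. The preimage of $I$ there has length at least $|I|/(2L\omega)$. The density of $s$ there is bounded below in terms of $L$. ∎

## C. Proofs of Failure

### C.1 Proof of Theorem 3.4

Condition on $S$. For a fixed start, put $J=\emptyset$ and $V=\{0\}$. For a seeded start, put $J=\{j,j'\}$ and $V=\operatorname{span}(x_j-x_{j'})$. Let $P$ and $P^\perp$ project onto $V$ and $V^\perp$.

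**Step 1: Revealing the data.** Reveal the samples in $J$ and all projections $P\xi_i$. These determine the start, which we may assume is $\beta$-balanced. The vectors $P^\perp\xi_i$, $i\notin J$, remain independent standard Gaussians in $V^\perp$.

Next reveal the sums of these vectors over the two initial clusters. Let $\mathcal F_t$ be generated by all this information and $x_1,\dots,x_t$. It determines the first $t$ decisions and the resulting centroids.

Except with probability $e^{-n/2}$, we have $\sum_{i\notin J}\|P\xi_i\|^2\le4n$. This is determined at the first stage, and we assume it. Call $t\le\lfloor\beta n/2\rfloor$ *eligible* if $t\notin S\cup J$ and $\|P\xi_t\|^2\le32/\beta$. For $R\le\beta/16$, at least $\beta n/4$ visits are eligible.

**Step 2: The law of an eligible gain.** Let $A$ be the current cluster of an eligible $t$, and let $U=\{i\in A\setminus J:i\ge t\}$. Then $a,b,r\ge\beta n/3$, and $\bar x_U$ is $\mathcal F_{t-1}$-measurable. By Fact A.3, given $\mathcal F_{t-1}$,
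$$x_t-\bar x_U=w_0+\rho\zeta,\qquad w_0=-\bar z_U\Delta+P(\xi_t-\bar\xi_U),$$
with $\zeta$ standard Gaussian in $V^\perp$. By (4), $g_t$ has the form in Lemma 3.3, with
$$\gamma=Q_U(M)+2\langle w_0,X^\top\phi\rangle+\lambda\|w_0\|^2,\qquad v=2\rho P^\perp(X^\top\phi+\lambda w_0),\qquad\kappa=\lambda\rho^2.$$

**Step 3: Condition (5) holds on $\mathcal E$.** We have $\lambda\le C/n$. The vectors $f,h,\phi$ have norms at most $C/\sqrt n$, and their inner products with $z$ are $O(R)$. Hence, on $\mathcal E$,
$$|Q_U(M)|\le C(\theta R^2+\omega),\qquad\|X^\top\phi\|\le C\omega,$$
$$|\langle\Delta,X^\top\phi\rangle|=|\theta\langle z,\phi\rangle+\sqrt\theta\langle\eta,\phi\rangle|\le C(\theta R+\omega).$$
Also $\bar z_U\le CR$ and $\|P(\xi_t-\bar\xi_U)\|\le C$. Since $\theta R^2\le\omega$, we obtain $\|w_0\|^2\le C\omega$, $|\gamma|\le C\omega$ and $\|v\|\le C\omega$.

For the lower bound on $\|v\|$, note that $P^\perp X^\top\phi=X^\top\phi'$ for some $\phi'$ that agrees with $\phi$ outside $J$. This vector has at least $b-2$ entries equal to $1/b$. Since $XX^\top\succeq(d-11N)I$, we get $\|P^\perp X^\top\phi\|\ge c\omega$. The term $\lambda w_0$ has norm $o(\omega)$. Thus (5) holds with $L$ depending only on $\beta$.

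**Step 4: Accumulated gain.** For eligible $t$, let $\iota_t$ indicate that either $g_t\ge\omega$ or (5) fails. Condition (5) is $\mathcal F_{t-1}$-measurable, so Lemma 3.3 gives $\mathbb E[\iota_t\mid\mathcal F_{t-1}]\ge c_L$. By Azuma–Hoeffding, $\sum_t\iota_t\ge c_L\beta n/8$ except with probability $e^{-cn}$.

On $\mathcal E$, each counted visit raises $F$ by at least $\omega/2$. The total increase is therefore at least $2\delta N$, where $\delta=c_L\beta/32$.

**Step 5: The initial score.** Let $u'$ be the initial $u$ with its coordinates in $J$ set to zero, so that $\|u-u'\|\le C/\sqrt n$. Given the first stage of Step 1, $\|P^\perp\Xi^\top u'\|^2/\|u'\|^2$ is chi-squared with $d$ or $d-1$ degrees of freedom. By Fact A.1, $u'^\top Wu'\ge-1-\delta N/2$ except with probability $e^{-\delta^2n/16}$. On $\mathcal E$, the initial score is then at least
$$u^\top Eu\ge-1-\delta N/2-CN/\sqrt n-8\sqrt R\,N\ge-\delta N,$$
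provided $8\sqrt R\le\delta/4$. Adding the increase from Step 4 proves the theorem. ∎

### C.2 Proof of Lemma 3.5

Let $a\in[\alpha n/2,\alpha n]$ be the smaller cluster size. Since $|\bar z_A-\bar z_B|\le m/a$,
$$\theta\langle u,z\rangle^2=\theta\frac{ab}n(\bar z_A-\bar z_B)^2\le\frac{\theta m^2}a\le\frac{2\Lambda N}\alpha.$$
There are at most $(e/\alpha)^{\alpha n}$ such partitions. Apply Fact A.1 with $x=2\alpha n\log(e/\alpha)\le d$. Except with probability $e^{-\alpha n}$, all of them satisfy
$$u^\top Wu\le4\sqrt{dx}\le6N\sqrt{\alpha\log(e/\alpha)}.$$
On $\mathcal E$, the remaining term $u^\top(E-W)u$ is at most $8\sqrt R\,N$. ∎

### C.3 Proof of Corollary 3.6

Take $\delta$ from Theorem 3.4, and choose $\alpha<\beta/2$ with $6\sqrt{\alpha\log(e/\alpha)}<\delta/2$. By (2), a sufficiently small $c$ ensures the hypotheses of that theorem, together with $R\le\alpha/2$ and $2\Lambda/\alpha+8\sqrt R<\delta/2$. Decrease $c$ further so that, by a union bound, Lemma 3.5 and Theorem 3.4 apply to the whole list with probability at least $1-e^{-cn}$.

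During the first $\lfloor\beta n/2\rfloor$ visits, both cluster sizes exceed $\alpha n$. From then on, $F\ge\delta N$. The smaller size changes by at most $\alpha n/2$ per step. The first time it is at most $\alpha n$, it would therefore lie in $[\alpha n/2,\alpha n]$, where $F<\delta N$. This is impossible.

Whichever cluster is matched with $S$ contains at least $\alpha n-m\ge\alpha n/2$ majority samples. ∎

### C.4 Proof of Corollary 3.7

A uniform pair avoids $S$ with probability at least $1-2R$. For such a pair, $x_j+x_{j'}$ and $x_j-x_{j'}$ are independent. The signed distance $s$ from the origin to their bisecting hyperplane is thus $\mathcal N(0,1/2)$.

Given the seeds, the other majority samples fall on the two sides independently, with probabilities $\Phi(s)$ and $\Phi(-s)$, where $\Phi$ is the standard normal distribution function. The start therefore fails to be $\beta$-balanced with probability at most
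$$2R+\mathbb P\big(\Phi(-|s|)<4\beta\big)+o(1).$$
This is below $\varepsilon/2$ for small $\beta$ and $R$.

On $\mathcal E$, all squared pairwise distances are $(2+o(1))d$. The *k*-means++ pair is then within $o(1)$ of uniform in total variation. Corollary 3.6 covers all pairs simultaneously, which completes the proof. ∎

## D. Proofs for Fixed Points

### D.1 Proof of Lemma 3.8

For $i\in A$, Lemma 3.2 gives
$$g_i=\theta\big[(1+\lambda)(z_i-p)^2-(z_i-q)^2\big]+Q_{\{i\}}(E).$$
Here $\lambda\|f\|^2=\|h\|^2$ and $\|\mathbf 1_A/a\|\le\|h\|$. Therefore
$$|Q_{\{i\}}(E)+2(Eh)_i|\le4\|E\|\|h\|^2\le44N\|h\|^2.$$
If $I_0\ne\emptyset$, then $a\ge2$ because $p>0$. Averaging $g_i\le0$ over $I_0$ gives (7).

If $I_1\ne\emptyset$, then $b\ge2$ because $q\le1/2$. Exchange the clusters and use $\lambda\ge\|h\|^2$. For $i\in I_1$, the bracket is at least
$$\|h\|^2(1-q)^2+(p-q)(2-p-q)\ge\tfrac14\|h\|^2+\tfrac12(p-q).$$
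Averaging over $I_1$ gives (8). ∎

### D.2 Proof of Lemma 3.9

For $b\le\alpha_0n$, put $\ell=\log(en/b)$. There are at most $e^{b\ell}$ sets $B$ of size $b$. Apply Fact A.1 with $x=1.2\,b\ell=o(d)$. We have $\sum_be^{-0.2b\ell}=o(1)$ and $b\|h\|^2\le1/(1-\alpha_0)$. For small $\alpha_0$, it follows that w.h.p. all these sets satisfy
$$h^\top Wh\le2.2\sqrt{d\ell}\,\|h\|.\tag{10}$$

Fix $B$ disjoint from $S$. Reveal the samples in $S\cup B$ and the sum of the others. Then reveal $\lceil n/8\rceil$ members of $A\setminus S$ one at a time, without changing the partition. Let $U$ be the unrevealed set just before one of these steps, so that $r\ge n/8$.

We have $Q_U(zz^\top)=(1+\lambda)p^2\ge0$ and $\lambda\le2\|h\|^2\le3\|h\|$. On $\mathcal E$, the terms $\lambda f^\top Ef$, $f^\top Eh$ and $h^\top(E-W)h=2p\sqrt\theta\langle\eta,h\rangle$ are all $O(\sqrt d\,\|h\|)$. So $\mathcal E$ and (10) imply
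$$Q_U(M)\ge-(2.2\sqrt\ell+C)\sqrt d\,\|h\|,\qquad\|X^\top\phi\|\ge\sqrt{d-11N}\,\|h\|.\tag{11}$$
Condition (11) is determined by the revealed data.

For the next sample, $w=\rho\zeta$ in (4), with $\zeta$ standard Gaussian. Let $s$ be its coordinate along $X^\top\phi$. On the independent event in (9), the last term of (4) is at least $-9\sqrt d\,\|h\|$. Thus, whenever (11) holds, the conditional probability of a positive gain is at least
$$\tfrac12\,\mathbb P\big(s>1.11\sqrt\ell+C\big)\ge e^{-3\ell/4}.$$
The last inequality holds once $\alpha_0$ is small, because $\ell\ge\log(e/\alpha_0)$.

The probability that (11) holds at every step and that no gain is positive is consequently at most
$$\exp\big(-\tfrac n8e^{-3\ell/4}\big)=\exp\big(-b\,e^{\ell/4}/(8e)\big)\le e^{-2b\ell},$$
again for small $\alpha_0$. Summing over all $B$ gives $o(1)$. ∎

### D.3 Proof of Theorem 3.10

By (2), both $\Lambda$ and $\theta\sqrt R/N$ exceed any prescribed constant when $d/d_{\rm all}$ is large enough. Work on $\mathcal E$ and the event of Lemma 3.9, and consider an incorrect fixed point.

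**Case 1: $I_1\ne\emptyset$.** We may assume $44N\le\theta/8$. Then (6) and (8) give
$$\theta\sqrt{|I_1|}\,\Big(\frac{\|h\|}8+\frac{p-q}{2\|h\|}\Big)\le22N.$$
If $q\ge R/2$, then $|I_1|\|h\|^2\ge|I_1|/b=q\ge R/2$. If $q<R/2$, then $p-q>R/2$, and the parenthesis is at least $\frac12\sqrt{p-q}$ by the AM–GM inequality. In either case $\theta\sqrt R\le CN$, a contradiction.

**Case 2: $I_1=\emptyset$.** Now $q=0$, $p=m/a$ and $|I_0|=a-m\ge1$. Lemma 3.9 gives $b>\alpha_0n$, so $\|h\|^2\le C/a$. By (6) and (7),
$$\theta m^2/a^2\le CN/\sqrt{a(a-m)}.$$
If $a\ge2m$, then $\theta m^2\le CNn$, that is, $\Lambda\le C$. If $a<2m$, then $\theta\le CN$. Both are contradictions. ∎

## E. Proofs of Success

### E.1 Proof of Lemma 3.11

Condition on the initial partition. Put $y=z+\eta/\sqrt\theta$, and let $X'$ be the data projected onto $\Delta^\perp$. Then $X'$ is independent of $(z,y)$, and
$$M=\theta yy^\top+M',\qquad M'=X'X'^\top-dI=W-\eta\eta^\top.$$
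On $\mathcal E$, we have $\|M'\|\le9N$. We track the imbalance
$$D=\sum_{i\in A}(y_i-\bar y),$$
where $\bar y$ is the overall mean. Since $\bar y_A-\bar y_B=D\|h\|^2$, on $\mathcal E$ we have $F\ge4\theta D^2/n-9N$. It suffices to show that $|D|$ reaches $cm$.

**Step 1: Initial randomness.** Let $L_n=\sqrt{\log n}$. Let $U_t$ consist of the indices $i\ge t$ in the initial cluster of $t$. W.h.p.,

- (a) $\max_i|y_i-z_i|\le2R^2L_n=o(R)$;
- (b) initially, $|D|\ge\sqrt m/L_n$;
- (c) $|\bar y_{U_t}-\bar y|\le L_n\sqrt m/n=o(R)$ for all $t\le n/4$.

For (a), note that $\theta R^2\ge2\omega\ge\sqrt\theta$, so $\theta^{-1/2}\le R^2$.

For (b), the contribution of $z$ is a centered hypergeometric variable with variance $(1+o(1))m/4$. It is asymptotically normal, so every interval of length $o(\sqrt m)$ has probability $o(1)$. The contribution of $\eta$ is independent of it.

For (c), condition on the unordered collection of pairs $(z_i,y_i)$, whose arrangement is uniform. Under (a), the empirical variance of $y$ is at most $2R$. In each initial cluster, the successive means of the unvisited values form a martingale with mean $\bar y$ and terminal variance at most $CR/n$. Kolmogorov's inequality bounds the failure probability by $C/L_n^2$.

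Name the clusters so that initially $D>0$.

**Step 2: The law of a visit.** Reveal the unordered pairs $(z_i,y_i)$ in each initial cluster and the two cluster sums of $X'$. Let $\mathcal F_t$ also contain the first $t$ samples and their labels. For $t\le n/4$ and $U=U_t$, we have $a,b,r\ge n/5$.

The gain is additive over orthogonal coordinates, so
$$g_t=\theta\psi(y_t)+Y_t,$$
where $\psi$ is the gain (3) for the scalar data $y$, and $Y_t$ is the gain for $X'$. Given $\mathcal F_{t-1}$, the pair $(z_t,y_t)$ is uniform on the collection remaining in $U_t$ and is independent of $Y_t$.

By (4) and Fact A.3, $Y_t$ has the form in Lemma 3.3, with $\gamma=Q_U(M')$ and $v=2\rho X'^\top\phi$. These coefficients satisfy (5) on $\mathcal E$, with an absolute $L$, because $\|M'\|\le9N$ and $\|\phi\|\asymp n^{-1/2}$.

Call visit $t$ *regular* if (a), the instance of (c) at $t$, and (5) hold. Regularity is $\mathcal F_{t-1}$-measurable, and w.h.p. all visits up to $n/4$ are regular.

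**Step 3: Drift.** Consider a regular visit at which $D\ge\sqrt m/(2L_n)$. Put $\nu=\bar y_A-\bar y_B\ge4D/n$. Let $\epsilon=1$ if $t\in B$, and $\epsilon=-1$ if $t\in A$. If $\bar y_{\rm own}$ is the mean in the cluster of $t$, then
$$\epsilon\psi(s)=\nu(2s-\bar y_A-\bar y_B)+\epsilon\lambda(s-\bar y_{\rm own})^2.$$
Here $\lambda=o(\nu)$, both cluster means are $O(R)$, and their sum is at least $(1-o(1))R$. Hence $\epsilon\psi$ is increasing on $[-1,2]$. By (a), it is at least $\nu$ at every rare value and at most zero at every majority value.

Let $\pi(s)=\mathbb P(\theta\psi(s)+Y_t>0\mid\mathcal F_{t-1})$, so that $\epsilon\pi$ is nondecreasing on $[-1,2]$. For a rare value $s$ and a majority value $s'$, the difference $\epsilon\pi(s)-\epsilon\pi(s')$ is at least the probability that $Y_t$ lies between $0$ and $-\epsilon\theta\nu$. By Lemma 3.3, this is at least
$$c\min(1,\theta\nu/\omega)\ge c\min\big(1,D/(Rm)\big).$$

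The increment of $D$ is $\epsilon(y_t-\bar y)\mathbf 1\{g_t>0\}$. Its conditional mean is
$$\operatorname{Cov}\big(y_t,\epsilon\pi(y_t)\big)+\epsilon(\bar y_{U_t}-\bar y)\,\mathbb E\pi(y_t).$$
Write the covariance as $\frac12\mathbb E[(s-s')(\epsilon\pi(s)-\epsilon\pi(s'))]$ for independent copies $s,s'$ of $y_t$. The integrand is nonnegative. By (a) and (c), exactly one copy is rare with probability at least $R$. The conditional mean is therefore at least
$$c\min(R,D/m)-L_n\sqrt m/n\ \ge\ c_1\min(R,D/m),\tag{12}$$
where we used $L_n/\sqrt m\to0$ and $RL_n^2\to0$. The conditional second moment of the increment is at most $2R$.

**Step 4: Doubling.** Suppose that $D\ge D_*\ge\sqrt m/L_n$ at a stopping time. Set
$$T_*=\Big\lceil\frac{2D_*}{c_1\min(R,D_*/(2m))}\Big\rceil\le C(D_*/R+m).$$
Run for $T_*$ visits, stopping early if $D\ge2D_*$, if $D<D_*/2$, or just before an irregular visit.

The martingale part of this stopped process has variance at most $2RT_*$. By Kolmogorov's inequality, its absolute value stays below $D_*/2$, except with probability
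$$8RT_*/D_*^2\le C(1/D_*+Rm/D_*^2).$$
When it does, (12) shows that $D$ never falls below $D_*/2$, and that $D$ reaches $2D_*$ unless an irregular visit occurs.

Apply this successively to the levels $D_*=2^j\sqrt m/L_n\le c_2m$, $j\ge0$. The total duration is at most $C(c_2n+m\log n)\le n/4$ for a small absolute $c_2$. The failure probabilities sum to at most $C(L_n/\sqrt m+RL_n^2)=o(1)$. Thus w.h.p. $D$ reaches $c_2m$, at which time $F\ge(4c_2^2\Lambda-9)N$. ∎

### E.2 Proof of Lemma 3.12

Work on the events of Lemma 3.1, and take a fixed point with $F\ge C_1N$. The signal part of its score satisfies
$$\theta m\ge\Sigma:=\theta(p-q)^2/\|h\|^2\ge(C_1-11)N.\tag{13}$$
The left sides of (7) and (8) are both at least $\theta(p-q)^2/2$. Divide by $\theta(p-q)^2$, and use (6) and $\|h\|^2\ge1/a$. Each nonempty $I\in\{I_0,I_1\}$ then satisfies
$$\frac12\le\frac N\Sigma\Big(22\sqrt{a/|I|}+44\Big).$$
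For large $C_1$, this forces $|I_0|,|I_1|\le a/10$. Hence $0.9a\le m\le1.1a$, $p-q\ge1/2$ and $\|h\|^2\le C/m$.

Suppose the partition is incorrect, and let $I$ be the larger of $I_0,I_1$. The sets $A$ and $S$ differ in at most $2|I|\le m$ indices, so
$$\|\mathbf 1_A/a-\mathbf 1_S/m\|\le\sqrt{2|I|}/a+|I|/(a\sqrt m)\le C\sqrt{|I|}/m.$$
The same final bound holds for the complements. Thus $\|h-h^\star\|\le C\sqrt{|I|}/m$, and
$$\mathcal A(I)\le\|Eh^\star\|_\infty+11N\|h-h^\star\|/\sqrt{|I|}\le CN/m.$$
Substituting into (7) or (8) gives $\theta/8\le CN/m$, with $C$ independent of $C_1$. This contradicts (13) when $C_1$ is large. ∎

### E.3 Proof of Corollary 3.13

If $m\le n^{1/3}$, then $d_{\rm all}\le2d_{\rm Hart}$, and Theorem 3.10 applies. Otherwise, by (2) and Lemma 3.11, the score w.h.p. exceeds $C_1N$ during the first sweep. The score never decreases, so by Lemma 3.12 the fixed point at which the algorithm stops is correct. ∎
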